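# Affine Policies for Maximum-Volume Tracking Commitment: Sharp Horizon-Independent Bounds under Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In robust tracking commitment, a constrained linear system selects the set of reference trajectories that it promises to track. Tractable methods restrict the controller to affine policies. We ask how much committed volume this restriction costs per reference sample, when the shape of the set is free and no disturbance set is prescribed. For nested information structures, which include ordinary causality, and compact convex constraints, we bound the loss independently of the horizon and of the state dimension. The loss is $O(\sqrt\kappa)$, where $\kappa$ is one plus the number of inputs per reference channel, and $O(\log 2\kappa)$ if the feasibility set is centrally symmetric. Both orders are attained by time-invariant systems with a scalar reference. Under nested information and stagewise polytopic constraints, a single second-order cone program also achieves a horizon-independent factor. For every non-nested information structure the loss is unbounded, provided that non-convex sets may be committed.

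**Index Terms**—tracking, robust control, service commitment, affine policies, information structures, convex geometry

## I. Introduction

RESERVE providers in a power grid must announce in advance which power trajectories they are able to follow. Bitlislioğlu, Gorecki and Jones [1] formalized this task as *robust tracking commitment*: choose a large set of references, together with a causal policy that tracks each of them without violating the constraints. They obtain a convex program by restricting the policy to be affine, and they also discuss lifted nonlinear policies. They do not quantify what the restriction costs.

In this paper we determine the worst-case order of that cost when the size of a commitment is its volume. We compare the largest volume that any policy can track with the largest volume that an affine policy can track. We then take the $n$th root of the ratio, where $n$ is the number of reference samples, so that the result is measured on the scale of a capacity bid. One might expect this loss to grow with the horizon, since a nonlinear controller has more and more history to exploit. We show that it stays bounded.

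Affine policies [2], [3] have mostly been analyzed for a *prescribed* uncertainty set. They are optimal for a class of scalar multistage problems [4]. In two-stage problems they can lose a factor close to the square root of the dimension [5]. The guarantees for covering problems over budgeted sets [6], and for multistage piecewise affine policies [7], also grow with the size of the problem. None of these results uses the freedom to choose the set.

Adjustable uncertainty sets are studied in [8], and the authors of [9] use decision rules to inscribe large ellipsoids in projections of polytopes. Together with [1], these are the closest works to ours. They provide tractable inner approximations. We know of no published horizon-independent bound on the volume that such approximations lose.

Our tools come from convex geometry. We use the triangular map of Knothe and Rosenblatt [10], with a computation that goes back to Talagrand [11]. We also use Pisier's regular ellipsoids [12] and the proof of his projection inequality [13] given by Bourgain and Milman [14]; see [15] for an exposition. That inequality requires symmetry and loses the logarithm of the ambient dimension, which here is proportional to the horizon. The cost of symmetrization for sections in a fixed direction was studied by Rudelson [16]. Here the direction must be chosen as well, subject to causality. One of our lower bounds uses a polynomial of Bourgain [17].

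Let $\kappa$ be one plus the number of inputs per reference channel, and assume that the whole uncertainty set is free to be chosen. The contributions are the following.

1. For nested information and compact convex constraints, the loss is $O(\sqrt\kappa)$. It is $O(\log 2\kappa)$ if the feasibility set is centrally symmetric.
2. Both orders are attained, on all sufficiently long horizons, by time-invariant systems with polytopic constraints and a scalar reference.
3. If non-convex commitments are allowed, the nested information structures are the only ones with bounded loss.
4. For nested information and stagewise polytopic constraints, the conic program of [1] achieves a horizon-independent factor, provided that one commits the whole polytope on which the computed policy is feasible.

Section II defines the loss. Section III proves the upper bounds, and Section IV shows that they are sharp. Section V treats computation. Three technical proofs are deferred to the appendices.

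*Notation:* The Lebesgue measure of $\Xi\subset\mathbb R^n$ is $|\Xi|$. Sums and differences of sets are taken elementwise. The symbol $g$ denotes a standard Gaussian vector in $\mathbb R^n$. Two jointly Gaussian standard vectors are *$\rho$-correlated* if their cross-covariance is $\rho I_n$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

## II. Problem Formulation

### A. Feasibility set and information structure

Following [1], consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad t=1,\dots,N, \tag{1}$$

with $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$. The initial state and the disturbance sequence are known. The constraints are $u_t\in U$, $x_{t+1}\in X$ and $\xi-y\in\mathcal E$, where $\xi$ is the reference sequence and $U,X,\mathcal E$ are compact polytopes.

Put $m=Nn_u$, $n=Nn_y$ and $d=m+n$. The pairs $(u,\xi)$ that meet all constraints form the *feasibility set* $\mathcal Q\subset\mathbb R^d$. The ratio

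$$\kappa:=d/n$$

equals $1+n_u/n_y$ for every horizon. Unless stated otherwise, $\mathcal Q$ may be any compact convex subset of $\mathbb R^m\times\mathbb R^n$, possibly with empty interior.

An *information structure* $\mathcal I$ assigns a set $\mathcal I_i\subseteq\{1,\dots,n\}$ to each of the $m$ scalar decisions. We write $\mathcal F(\mathcal I)$ for the Borel policies $\pi:\mathbb R^n\to\mathbb R^m$ whose $i$th component depends only on the coordinates in $\mathcal I_i$. The structure is *nested* if the sets $\mathcal I_i$ are totally ordered by inclusion. Causal policies with full memory have a nested structure, and this remains true with a delay or a preview.

### B. The loss of affine policies

For a bounded Borel set $\mathcal A\subset\mathbb R^d$, let

$$\Xi(\pi,\mathcal A):=\{\xi \mid (\pi(\xi),\xi)\in\mathcal A\}.$$

With Borel policies, the causally admissible sets of [1, Definition 3] are exactly the subsets of the sets $\Xi(\pi,\mathcal Q)$, $\pi\in\mathcal F(\mathcal I)$.

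**Definition 1.** *Let $V(\mathcal A)$ be the supremum of $|\Xi(\pi,\mathcal A)|$ over $\pi\in\mathcal F(\mathcal I)$, and let $V_{\rm aff}(\mathcal A)$ be the supremum over affine $\pi\in\mathcal F(\mathcal I)$. If $V(\mathcal Q)>0$, the loss of affine policies is*

$$\Lambda(\mathcal Q):=\big(V(\mathcal Q)/V_{\rm aff}(\mathcal Q)\big)^{1/n}.$$

**Example 1.** A device with limited throughput has inputs $(y_t,v_t)$ satisfying $|y_t|\le v_t$ and $\sum_t v_t\le1$, and it must track exactly. The largest admissible set is the unit $\ell_1$ ball, of volume $2^N/N!$.

Suppose that an affine policy tracks $\lambda$ times this ball. Averaging over opposite vertices gives $v_t(0)\ge\lambda$ for every $t$, so $\lambda\le1/N$. For the prescribed shape, affine policies therefore lose a factor $N$. However, the policy $y_t=\xi_t$, $v_t=1/N$ tracks the box $[-1/N,1/N]^N$. Hence $\Lambda\le e$.

**Remark 1.** *The results also apply if the disturbance is included in $\xi$ and sized together with the reference. A prescribed disturbance set can be handled by an additive feedback term fixed beforehand, since the tightened feasibility set is again compact and convex. We make no claim about the loss incurred in choosing that feedback term.*

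We will use the following observation twice. Let $\delta>0$, and let $\omega$ be uniformly distributed on $(1+\delta)\mathcal Q$ within its affine hull. For each $q\in\mathcal Q$, this set contains $\delta q+\mathcal Q$, so

$$\mathbb P(\omega-\delta q\in\mathcal Q)\ge(1+\delta)^{-d}. \tag{2}$$

**Lemma 1.** *Both $V$ and $V_{\rm aff}$ are monotone, subadditive under unions, translation invariant and positively homogeneous of degree $n$. Moreover, for $a,\delta>0$,*

$$V_{\rm aff}(a\mathcal Q-\delta\mathcal Q)\le(1+\delta)^d(a+1)^n\,V_{\rm aff}(\mathcal Q). \tag{3}$$

*Proof.* Monotonicity and subadditivity hold for each policy separately. The next two properties follow on replacing $\pi$ by $\xi\mapsto u_0+s\pi((\xi-\xi_0)/s)$ with $s>0$.

For (3), fix an affine policy $\pi$. By (2), each point of $\Xi(\pi,a\mathcal Q-\delta\mathcal Q)$ belongs to $\Xi(\pi,(a+1)\mathcal Q-\omega)$ with probability at least $(1+\delta)^{-d}$. The latter set always has volume at most $(a+1)^nV_{\rm aff}(\mathcal Q)$. Fubini's theorem gives the claim. $\square$

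## III. Horizon-Independent Bounds

In this section $\mathcal I$ is nested. After a permutation of the coordinates of $\xi$, each $\mathcal I_i$ is a possibly empty initial segment of $\{1,\dots,n\}$.

### A. Linearization of policies and modifiers

In [1], a commitment is parameterized by a modifier $\nu$, which acts on a simple initial set, and by the composite policy $\pi\circ\nu$. We let the modifier act on a Gaussian vector instead, and we linearize both maps at once.

Call a matrix

$$T=\begin{bmatrix}\hat M\\ L\end{bmatrix}\in\mathbb R^{d\times n}$$

*causal* if $\hat M_{ij}=0$ for $j\notin\mathcal I_i$ and $L$ is lower triangular with positive diagonal. Then $L^{-1}$ is lower triangular, so the policy $\xi\mapsto\hat ML^{-1}\xi$ belongs to $\mathcal F(\mathcal I)$. Since the Gaussian density is at most $(2\pi)^{-n/2}$, this policy shows that

$$V_{\rm aff}(\mathcal A)\ge\det L\cdot|\{\theta\mid T\theta\in\mathcal A\}|\ge(2\pi)^{n/2}\det L\cdot\mathbb P(Tg\in\mathcal A). \tag{4}$$

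**Lemma 2.** *Suppose that $v=|\Xi(\pi,\mathcal A)|>0$ for some $\pi\in\mathcal F(\mathcal I)$. Then there is a Borel map $F$ with $F(g)\in\mathcal A$ almost surely, such that $T=\mathbb E[F(g)g^\top]$ is causal and $\det L\ge(2\pi e)^{-n/2}v$.*

The proof is in Appendix A. Linearization thus preserves the information structure, and it preserves volume up to a constant per sample. The difficulty is that $Tg$ need not be feasible. To control this we use the following result.

**Fact 1** (Pisier [12, Ch. 7]). *For every origin-symmetric convex body $\mathcal D$ in a space of dimension at most $d$, there is a centered ellipsoid $\mathcal B_0$ in that space with the following property. For all $s\ge1$, at most $e^{c_0d/s}$ translates of $s\mathcal B_0$ are needed to cover $\mathcal D$, and at most $e^{c_0d/s}$ translates of $s\mathcal D$ are needed to cover $\mathcal B_0$.*

Apply Fact 1 with $s=\kappa$ to $\mathcal D:=\frac12(\mathcal Q-\mathcal Q)$, within its linear span $\mathbb H$, and put $\mathcal B:=\kappa\mathcal B_0$. We obtain:

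- **(C1)** $\mathcal D$ is covered by at most $e^{c_0n}$ translates of $\mathcal B$.
- **(C2)** $\kappa^{-2}\mathcal B$ is covered by at most $e^{c_0n}$ translates of $\mathcal D$.

By subadditivity, a covering of this size costs only a constant factor in $\Lambda$. This is the step that replaces the dimension $d$ by the ratio $\kappa$. We equip $\mathbb H$ with the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ whose unit ball is $\mathcal B$.

**Lemma 3.** *Let $V(\mathcal Q)>0$. There is a causal matrix $T$ such that, for every bounded Borel set $\mathcal A$,*

$$V_{\rm aff}(\mathcal A)\ge c_1^n\,V(\mathcal Q)\,\mathbb P(Tg\in\mathcal A). \tag{5}$$

*In addition, for every integer $\ell\ge1$ there is a Borel map $R:\mathbb R^n\to\mathbb H$ such that*

$$T\theta+R(\theta)\in2\ell\,\mathcal D\quad\text{for all }\theta\in\mathbb R^n, \tag{6}$$

*and, for all $\rho\in[-1,1]$ and $\rho$-correlated $g,g'$,*

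$$\big|\mathbb E\langle R(g),R(g')\rangle\big|\le\ell^2\,4^{-\ell}\,|\rho|^{\ell+1}. \tag{7}$$

*Proof.* The set $\mathcal Q$ lies in a translate of $2\mathcal D$. Each intersection $\mathcal D\cap(z+\mathcal B)$ lies in a translate of $2(\mathcal D\cap\mathcal B)$. Hence (C1) and Lemma 1 give

$$V(\mathcal Q)\le(4e^{c_0})^n\,V(\mathcal D\cap\mathcal B).$$

Apply Lemma 2 to $\mathcal D\cap\mathcal B$, using a policy that attains at least half of the supremum. This yields $F$ and $T$, and (4) gives (5) with $c_1=e^{-c_0-1/2}/8$.

We construct $R$ as in [14]. By Bernstein's inequality, every polynomial $P$ of degree at most $\ell$ satisfies $|P'(0)|\le2\ell\max_{|s|\le1/2}|P(s)|$. The Hahn–Banach and Riesz theorems then provide a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, such that $\int P\,d\mu=P'(0)$ for all these polynomials. Its moments $\beta_j=\int s^j\,d\mu(s)$ satisfy

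- $\beta_1=1$,
- $\beta_j=0$ for all other $j\le\ell$,
- $|\beta_j|\le\ell2^{-\ell}$ for $j>\ell$.

Define

$$G(\theta):=\int\mathbb E\,F\big(s\theta+\sqrt{1-s^2}\,g\big)\,d\mu(s),\qquad R(\theta):=G(\theta)-T\theta .$$

Each expectation lies in the symmetric convex set $\mathcal D$, which proves (6).

Let $F=\sum_{j\ge0}F_j$ be the decomposition of $F$ into Hermite components. Then $F_1(\theta)=T\theta$, and $\sum_j\mathbb E\|F_j(g)\|^2\le1$ because $F(g)\in\mathcal B$. By Mehler's formula, $G=\sum_j\beta_jF_j$, and hence $R=\sum_{j>\ell}\beta_jF_j$. The same formula gives

$$\mathbb E\langle R(g),R(g')\rangle=\sum_{j>\ell}\beta_j^2\,\rho^j\,\mathbb E\|F_j(g)\|^2 ,$$

and (7) follows. $\square$

### B. Symmetric constraints

**Theorem 1.** *Let $\mathcal I$ be nested. Let $\mathcal Q$ be compact, convex and centrally symmetric, with $V(\mathcal Q)>0$. Then $\Lambda(\mathcal Q)\le c_2\ln(2\kappa)$.*

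*Proof.* Here $\mathcal Q$ is a translate of $\mathcal D$. Let $\ell$ be the least positive integer with $2\ell2^{-\ell}\le\kappa^{-2}$, so that $\ell=O(\ln2\kappa)$. By (7) with $\rho=1$ and Markov's inequality, $\|R(g)\|\le\kappa^{-2}$ with probability at least $3/4$. On this event, (6) gives $Tg\in2\ell\mathcal D+\kappa^{-2}\mathcal B$. Using (5), and then (C2) with Lemma 1, we obtain

$$\tfrac34c_1^nV(\mathcal Q)\le V_{\rm aff}(2\ell\mathcal D+\kappa^{-2}\mathcal B)\le e^{c_0n}(2\ell+1)^n\,V_{\rm aff}(\mathcal Q).$$

Taking $n$th roots completes the proof. $\square$

### C. General convex constraints

Without symmetry, (6) describes a chord of $\mathcal Q$ whose midpoint varies with $\theta$, whereas an affine policy needs a single nominal point. By (2), fixing that point costs a factor $2^{-d}$ in probability, which would give a loss exponential in $\kappa$. We therefore make about $\kappa$ independent references share one midpoint, so that they also share this cost.

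**Theorem 2.** *Let $\mathcal I$ be nested. Let $\mathcal Q$ be compact and convex, with $V(\mathcal Q)>0$. Then*

$$\Lambda(\mathcal Q)\le c_3\sqrt\kappa .$$

*For system (1), the loss is thus at most $c_3\sqrt{1+n_u/n_y}$, whatever the horizon and the state dimension.*

*Proof.* Apply Lemma 3 with $\ell=12$. Put $J=\lceil\kappa\rceil$ and $\tau=1/(24\sqrt J)$. Let $g_1,\dots,g_J$ be independent copies of $g$. For $\epsilon\in\{\pm1\}^J$, set

$$g_\epsilon:=J^{-1/2}\sum_{j=1}^J\epsilon_jg_j .$$

We write $\mathbb E_\epsilon$ for the average over all sign vectors.

**A common midpoint.** By (6), there are points $q_\epsilon^{+},q_\epsilon^{-}\in\mathcal Q$ with

$$Tg_\epsilon+R(g_\epsilon)=12\,(q_\epsilon^+-q_\epsilon^-).$$

Define

$$\bar q:=\tfrac12\mathbb E_\epsilon[q_\epsilon^++q_\epsilon^-]\in\mathcal Q,\qquad\eta_j:=\mathbb E_\epsilon[\epsilon_jR(g_\epsilon)].$$

Fix $j$. For each $\epsilon$, select $q_\epsilon^+$ or $q_\epsilon^-$ according to the sign $\epsilon_j$. The average of the selected points lies in $\mathcal Q$ and equals $\bar q+\frac12\mathbb E_\epsilon[\epsilon_j(q^+_\epsilon-q^-_\epsilon)]$. Since $\mathbb E_\epsilon[\epsilon_jg_\epsilon]=J^{-1/2}g_j$, we conclude that

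$$\bar q+\tau Tg_j+\eta_j/24\in\mathcal Q,\qquad j=1,\dots,J. \tag{8}$$

**The remainders.** For fixed $\epsilon$ and $\epsilon'$, the vectors $g_\epsilon$ and $g_{\epsilon'}$ are $\rho$-correlated with $\rho=\epsilon^\top\epsilon'/J$. Hence (7) gives

$$\sum_j\mathbb E\|\eta_j\|^2=\mathbb E_{\epsilon,\epsilon'}\Big[J\rho\;\mathbb E\langle R(g_\epsilon),R(g_{\epsilon'})\rangle\Big]\le144\cdot4^{-12}\,J\;\mathbb E_{\epsilon,\epsilon'}[\rho^{14}].$$

The even moments of a sum of independent signs are at most the corresponding Gaussian moments, so $\mathbb E_{\epsilon,\epsilon'}[\rho^{14}]\le135135\,J^{-7}$. The right-hand side is therefore at most $2J^{-6}$. By Markov's inequality, with probability at least $1/2$ we have $\|\eta_j\|\le2J^{-3}$ for all $j$. On this event, (8) yields

$$\bar q+\tau Tg_j\in\mathcal Q+\kappa^{-3}\mathcal B,\qquad j=1,\dots,J. \tag{9}$$

**A fixed nominal point.** Let $\omega$ be uniform on $2\mathcal Q$ and independent of the $g_j$. Put $\mathcal A:=2\mathcal Q+\kappa^{-3}\mathcal B$. If (9) holds and $\omega-\bar q\in\mathcal Q$, then $\omega+\tau Tg_j\in\mathcal A$ for all $j$. By (2) with $\delta=1$ and Fubini's theorem, some deterministic $\omega_0$ satisfies

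$$\mathbb P\big(\omega_0+\tau Tg_j\in\mathcal A\ \text{ for all } j\big)\ge2^{-d-1}.$$

These $J$ events are independent and have the same probability. Since $d\le nJ$,

$$\mathbb P(\omega_0+\tau Tg\in\mathcal A)\ge2^{-(d+1)/J}\ge4^{-n}.$$

Applying (5) to $\tau^{-1}(\mathcal A-\omega_0)$ gives

$$V_{\rm aff}(\mathcal A)\ge(c_1\tau/4)^n\,V(\mathcal Q). \tag{10}$$

**Return to $\mathcal Q$.** Put $\delta=1/(2\kappa)$. By (C2), the set $\mathcal A$ is covered by at most $e^{c_0n}$ translates of

$$2\mathcal Q+\kappa^{-1}\mathcal D=(2+\delta)\mathcal Q-\delta\mathcal Q .$$

Since $(1+\delta)^d\le e^{n/2}$ and $3+\delta\le4$, inequality (3) gives

$$V_{\rm aff}(\mathcal A)\le(4e^{c_0+1/2})^n\,V_{\rm aff}(\mathcal Q).$$

Together with (10) and $J\le2\kappa$, this proves the theorem. $\square$

## IV. Sharpness of the Bounds

### A. Dependence on the number of inputs

A lower bound must cover every convex set that an affine policy might track. We show that each such set contains a binary scenario tree whose branching widths do not depend on the past.

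**Lemma 4.** *Let $\Xi\subset\mathbb R^n$ be compact and convex with $|\Xi|>0$. There are constants $a_1,\dots,a_n>0$ and points $\xi(\epsilon)\in\Xi$, indexed by $\epsilon\in\{\pm1\}^n$, such that*

$$\xi_t(\epsilon)=a_t\epsilon_t+\phi_t(\epsilon_1,\dots,\epsilon_{t-1})$$

*for some functions $\phi_t$, and $|\Xi|\le(2e)^n\prod_ta_t$.*

The proof is in Appendix B. We now construct systems whose constraints limit the numbers $a_t$. Consider a multi-affine polynomial

$$f(\epsilon)=\sum_{S\in\mathcal S}f_S\prod_{j\in S}\epsilon_j ,$$

where $\mathcal S$ is a family of nonempty subsets of $\{1,\dots,b\}$ that contains all singletons. Assume that

$$f\le1\ \text{ on }\{\pm1\}^b,\qquad f_{\{1\}}=\dots=f_{\{b\}}=\alpha>0. \tag{11}$$

The *lag pattern* of $S$ is $S^\circ:=\{\max S-j\mid j\in S\}$. The system $\Sigma_f$ has one input $u^P\in[-1,1]$ for each distinct lag pattern $P$. Its output is $u^{\{0\}}$, and $\mathcal E=\{0\}$. Its state stores the last $b$ input vectors and is initially zero. Besides the bounds $[-1,1]$ on its entries, the state $(u_{t+1},\dots,u_{t+b})$ must satisfy

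$$\sum_{S\in\mathcal S}f_S\Big(\prod_{j\in S}\epsilon_j\Big)u^{S^\circ}_{t+\max S}\le1\qquad\text{for all }\epsilon\in\{\pm1\}^b. \tag{12}$$

This is a time-invariant system of the form (1) with polytopic constraints. We give it the ordinary causal structure, in which $u_t$ may depend on $\xi_1,\dots,\xi_t$.

**Lemma 5.** *For every horizon $N\ge b$, the system $\Sigma_f$ has loss $\Lambda\ge\alpha b/(2e)$.*

*Proof.* Consider the policy $u_t^P=\prod_{i\in P}\xi_{t-i}$, with $\xi_t=0$ for $t\le0$. It turns the left-hand side of (12) into $f(\epsilon_1\xi_{t+1},\dots,\epsilon_b\xi_{t+b})$. A multi-affine function attains its maximum over a box at a vertex. Hence this policy tracks $[-1,1]^N$, and $V(\mathcal Q)\ge2^N$.

Now let $\pi$ be an affine causal policy such that $\Xi=\Xi(\pi,\mathcal Q)$ has positive volume. Apply Lemma 4, and let $\epsilon$ be uniform on $\{\pm1\}^N$. For $0\le t\le N-b$, evaluate (12) at the reference $\xi(\epsilon)$ with the signs $(\epsilon_{t+1},\dots,\epsilon_{t+b})$, and take expectations.

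Fix $S\in\mathcal S$ and put $s=t+\max S$. The input $u_s^{S^\circ}$ is affine in $\xi_1,\dots,\xi_s$. It is therefore a constant multiple of $\epsilon_s$ plus a function of $\epsilon_1,\dots,\epsilon_{s-1}$. Its product with $\prod_{j\in S}\epsilon_{t+j}$ thus has mean zero unless $S$ is a singleton. For a singleton, exact tracking makes the input equal to $\xi_s$, and the mean is $a_s$. Consequently,

$$\alpha\,(a_{t+1}+\dots+a_{t+b})\le1 .$$

At most $2N/b$ such windows cover the horizon, so the arithmetic mean of the $a_t$ is at most $2/(\alpha b)$. The same bound holds for their geometric mean. Lemma 4 then gives $|\Xi|^{1/N}\le4e/(\alpha b)$. $\square$

If $f$ is odd, the feasibility set of $\Sigma_f$ is symmetric, because changing the sign of $u$ in (12) has the same effect as changing the sign of $\epsilon$. A suitable odd polynomial is due to Bourgain [17]; see also [15, Sec. 5]. Appendix B recalls the argument with explicit constants.

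**Lemma 6.** *For every $b\ge1$ there is an odd $f$ that satisfies (11) with $\alpha=1/(3\sqrt b)$ and has at most $e^{4\sqrt b}$ lag patterns.*

**Theorem 3.** *For every $n_u\ge1$ there are two time-invariant systems (1), each with $n_u$ inputs, a scalar reference, polytopic constraints and the ordinary causal structure, such that for all $N\ge n_u$:*

*(a) the first has $\Lambda\ge\sqrt{n_u}/(2e)$;*

*(b) the second has a centrally symmetric feasibility set and $\Lambda\ge(\ln n_u)/100$.*

*Proof.* For (a), take $b=n_u$ and

$$f(\epsilon)=\frac1{\sqrt b}\sum_j\epsilon_j-\frac1b\sum_{i<j}\epsilon_i\epsilon_j .$$

On $\{\pm1\}^b$ this equals $1-\frac12\big(1-b^{-1/2}\sum_j\epsilon_j\big)^2$, so (11) holds with $\alpha=b^{-1/2}$. There are $b$ lag patterns, namely $\{0\}$ and $\{0,i\}$ for $1\le i<b$. Lemma 5 gives the claim.

For (b), we may assume $n_u\ge e^4$, since $\Lambda\ge1$ always holds. Apply Lemma 6 with $b=\lfloor(\ln n_u)^2/16\rfloor$, and add unused inputs to reach $n_u$. Then $(\ln n_u)^2/32\le b\le n_u$, and Lemma 5 gives $\Lambda\ge\sqrt b/(6e)\ge(\ln n_u)/100$. $\square$

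In these systems $\kappa=1+n_u$, so Theorems 1 and 2 are sharp up to absolute constants. The nonlinear policy tracks a box, so they remain sharp if only convex commitments are allowed.

### B. Non-nested information structures

The next example rests on quantization, which is also what defeats linear controllers in Witsenhausen's problem [18].

**Theorem 4.** *Fix $m$, $n$ and $\mathcal I$. With non-convex commitments allowed, as in Definition 1, the loss is bounded over all compact polytopes $\mathcal Q$ with $V(\mathcal Q)>0$ if and only if $\mathcal I$ is nested.*

*Proof.* The nested case follows from Theorem 2. Otherwise, after relabeling, $1\in\mathcal I_1\setminus\mathcal I_2$ and $2\in\mathcal I_2\setminus\mathcal I_1$. For a positive integer $J$, define $\mathcal Q$ by

$$\xi\in[0,1]^n,\qquad u_1=u_2,\qquad|u_1-\xi_1|\le1/J,\qquad|u_2-\xi_2|\le1/J,$$

with all other inputs equal to zero. The policy $u_i=\lfloor J\xi_i\rfloor/J$, $i=1,2$, is feasible whenever the two rounded values agree. Hence $V(\mathcal Q)\ge1/J$.

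If an affine policy is feasible on a set of positive volume, its first two components coincide identically. They then depend on neither $\xi_1$ nor $\xi_2$. For fixed values of the other coordinates, $\xi_1$ and $\xi_2$ are each confined to an interval of length $2/J$. Thus $V_{\rm aff}(\mathcal Q)\le4/J^2$, and $\Lambda^n\ge J/4$. $\square$

## V. Tractable Approximations

Theorems 1 and 2 assert that a good affine policy exists. We now show that the robust counterpart of [1] finds one. Let $\mathcal I$ be nested and ordered as in Section III, and let

$$\mathcal Q=\{z\mid h_i^\top z\le q_i,\ i=1,\dots,p\}$$

be compact. Take the Euclidean unit ball as the initial set, a triangular modifier, and a nominal point $\bar z=(\bar u,\bar\xi)$. With volume as the objective, the program in [1, (34) and Remark 4] becomes

$$\begin{aligned}\text{maximize}\quad&(L_{11}\cdots L_{nn})^{1/n}\\ \text{subject to}\quad&h_i^\top\bar z+\|T^\top h_i\|_2\le q_i,\quad i=1,\dots,p,\\&T\text{ causal}.\end{aligned} \tag{13}$$

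This can be written as a second-order cone program. Its solution defines the policy

$$\pi^*(\xi)=\bar u+\hat ML^{-1}(\xi-\bar\xi)$$

and certifies an ellipsoid. That ellipsoid can lose a factor of order $\sqrt n$, even when the largest admissible set is a box. We therefore commit the whole polytope $\Xi^*:=\Xi(\pi^*,\mathcal Q)$, which requires no further optimization.

**Theorem 5.** *Let $\mathcal I$ be nested, let $\mathcal Q$ be as above with $V(\mathcal Q)>0$, and put $\sigma=\sqrt{\ln(1+2p/n)}$. Then (13) has an optimal solution, and*

$$\left(\frac{V_{\rm aff}(\mathcal Q)}{|\Xi^*|}\right)^{1/n}\le2.6\,\sigma,\qquad\left(\frac{V(\mathcal Q)}{|\Xi^*|}\right)^{1/n}\le2.6\,c_3\,\sigma\sqrt\kappa .$$

*If $\mathcal Q$ is centrally symmetric, the second ratio is also at most $4\sigma$.*

*Proof.* **The optimal value.** By Ball's theorem [19], every convex body $\Xi\subset\mathbb R^n$ contains an ellipsoid $\{\bar\xi+L\theta\mid\|\theta\|_2\le1\}$ with

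$$\frac{|\Xi|}{|\det L|}\le\frac{n^{n/2}(n+1)^{(n+1)/2}}{n!}\le e^n .$$

By Cholesky factorization, $L$ can be taken lower triangular with positive diagonal.

Apply this to $\Xi(\pi,\mathcal Q)$ for an affine policy $\pi$ with linear part $M$. Then $\hat M=ML$ and $\bar z=(\pi(\bar\xi),\bar\xi)$ are feasible in (13). Since $V_{\rm aff}(\mathcal Q)>0$ by Theorem 2, the optimal value is positive. It is attained, because the feasible set becomes compact when zero diagonal entries are allowed. An optimizer $T^*$ therefore satisfies

$$\det L^*\ge e^{-n}\,V_{\rm aff}(\mathcal Q). \tag{14}$$

**The committed volume.** We use a standard estimate for polytopes with few facets; compare [20]. The set $\Xi^*$ contains a translate of $L^*\Theta$, where

$$\Theta=\{\theta\mid|h_i^\top T^*\theta|\le\|T^{*\top}h_i\|_2,\ i=1,\dots,p\}.$$

Šidák's inequality [21] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal variable exceeds $\sqrt2\sigma$ in absolute value with probability at most $e^{-\sigma^2}$. Hence

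$$\mathbb P(g\in\sqrt2\sigma\,\Theta)\ge(1-e^{-\sigma^2})^p=\big(1+\tfrac n{2p}\big)^{-p}\ge e^{-n/2}.$$

Bounding the Gaussian density by $(2\pi)^{-n/2}$ gives

$$|\Xi^*|^{1/n}\ge\sqrt{\pi/e}\;\sigma^{-1}(\det L^*)^{1/n}. \tag{15}$$

Since $e^{3/2}/\sqrt\pi<2.6$, the first bound follows from (14) and (15). The second then follows from Theorem 2.

**The symmetric case.** Translate $\mathcal Q$ so that its center is the origin, and apply Lemma 2 with $\mathcal A=\mathcal Q$. By symmetry, $|h_i^\top F(g)|\le q_i$ almost surely. Bessel's inequality then gives $\|T^\top h_i\|_2\le q_i$, so $T$ is feasible in (13) with $\bar z=0$. Taking the supremum over policies,

$$\det L^*\ge(2\pi e)^{-n/2}\,V(\mathcal Q).$$

Together with (15), this gives the factor $\sqrt2\,e\,\sigma<4\sigma$. $\square$

With a fixed number of inequalities per time step, the ratio $p/n$ does not depend on $N$. The building in [1, Sec. V] has three zones and one tracked output, which gives 14 inequalities per step. If the weather is known and every step is a tracking step, Theorem 5 places $\Xi^*$ within a factor 4.8 per sample of the best affine commitment, on every horizon.

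**Remark 2.** *The order of the bound $4\sigma$ is optimal for any method that returns an affine policy. The symmetric system built from Lemma 6 has $p/n\le2^b+2e^{4\sqrt b}+2$, so $\sigma=O(\sqrt b)$, while its loss is at least $\sqrt b/(6e)$.*

## VI. Conclusion

When a provider with nested information may choose the shape of its commitment, the volume lost per sample by affine policies is bounded independently of the horizon. In the worst case, the loss grows as the square root of the number of inputs per reference channel, and as its logarithm under symmetric constraints. The constants in Theorems 1 and 2 are large and have not been optimized, so these theorems describe growth rates rather than numerical margins. The example in Theorem 4 uses a non-convex set. Whether a horizon-independent bound holds for convex commitments under non-nested information is left open.

## Appendix A. Proof for Section III

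*Proof of Lemma 2.* Give $\Xi(\pi,\mathcal A)$ the uniform distribution. Let $p_j(\cdot\mid\xi_1,\dots,\xi_{j-1})$ be the conditional density of the $j$th coordinate, and let $P_j$ be its distribution function. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

The Knothe–Rosenblatt map $\nu$ is defined recursively: $\nu_j(\theta)$ is the $\Phi(\theta_j)$-quantile of $P_j(\cdot\mid\nu_1,\dots,\nu_{j-1})$. Then $\nu(g)$ is uniform on $\Xi(\pi,\mathcal A)$. The component $\nu_j$ is bounded, depends only on $\theta_1,\dots,\theta_j$, and is nondecreasing in $\theta_j$.

Put $F=(\pi\circ\nu,\nu)$, so that $F(g)\in\mathcal A$ almost surely. Since $\mathcal I_i$ is an initial segment, $\pi_i(\nu(g))$ is independent of the coordinate $g_j$ for $j\notin\mathcal I_i$. Hence $\hat M_{ij}=0$ for these indices. For the same reason, $L$ is lower triangular.

It remains to bound the diagonal of $L$. Integration by parts for a bounded monotone function gives

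$$L_{jj}=\mathbb E[g_j\nu_j(g)]\ge\mathbb E[\partial_j\nu_j(g)]\ge0,$$

where $\partial_j\nu_j$ is the almost everywhere derivative and the nonnegative singular part has been dropped.

Next, differentiate the identity $P_j(\nu_j\mid\nu_1,\dots,\nu_{j-1})=\Phi(\theta_j)$ with respect to $\theta_j$. The chain rule applies almost everywhere, since $\nu_j(g)$ has a conditional density and so avoids the null set on which $P_j'=p_j$ fails. We obtain

$$p_j(\nu_j\mid\nu_1,\dots,\nu_{j-1})\,\partial_j\nu_j=\varphi(\theta_j).$$

The product of the conditional densities is $1/v$, so $\prod_j\partial_j\nu_j(g)=v\prod_j\varphi(g_j)$ almost surely. The inequalities of Hölder and Jensen now give

$$\det L\ge\Big(\mathbb E\prod_j\big(\partial_j\nu_j(g)\big)^{1/n}\Big)^n\ge v\,\exp\Big(\sum_j\mathbb E\ln\varphi(g_j)\Big)=(2\pi e)^{-n/2}v .$$

In particular, the diagonal of $L$ is positive. $\square$

## Appendix B. Proofs for Section IV

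*Proof of Lemma 4.* We use induction on $n$. For $n=1$, take the two endpoints of $\Xi$.

Let $n>1$. For $s>0$, let $\Xi_s\subset\mathbb R^{n-1}$ be the set of points over which the fiber of $\Xi$ in the last coordinate has length at least $s$. This is the projection of the intersection of $\Xi$ with a translate of itself, so it is compact and convex.

The function $\psi(s)=|\Xi_s|$ is bounded, nonincreasing and left-continuous. It has bounded support, and $\int_0^\infty\psi=|\Xi|$. Fiber lengths are concave, so $\psi$ is log-concave by the Brunn–Minkowski inequality.

Let $s_*>0$ maximize $s\psi(s)$. The concave function $\ln\psi(s)$ lies below the differentiable function $\ln(s_*\psi(s_*))-\ln s$ and touches it at $s_*$. It therefore lies below the tangent at that point, which means that

$$\psi(s)\le\psi(s_*)\,e^{1-s/s_*}.$$

Integration gives $|\Xi|\le e\,s_*\,|\Xi_{s_*}|$.

Apply the induction hypothesis to $\Xi_{s_*}$. Set $a_n=s_*/2$, and let $\phi_n$ be the midpoint of the fiber over $(\xi_1(\epsilon),\dots,\xi_{n-1}(\epsilon))$. $\square$

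*Proof of Lemma 6.* On $\{\pm1\}^b$, consider

$$H(\epsilon)=\operatorname{Im}\prod_{j=1}^b\Big(1+\frac{\mathrm i\,\epsilon_j}{\sqrt b}\Big)=\frac1{\sqrt b}\sum_j\epsilon_j+H_1(\epsilon).$$

We have $|H|\le\sqrt e<2$. The polynomial $H_1$ contains only monomials of odd degree at least three. The absolute values of its coefficients sum to some $\gamma\le e^{\sqrt b}$. If $\gamma=0$, take $f=H/3$.

Otherwise, draw $K=\lceil2(b+1)e^{2\sqrt b}\rceil$ monomials of $H_1$ independently, with probabilities proportional to the absolute values of their coefficients. Multiply each by $\gamma$ and by the sign of its coefficient, and let $H_2$ be their average. For each fixed $\epsilon$, Hoeffding's inequality gives

$$\mathbb P\big(|H_2(\epsilon)-H_1(\epsilon)|>1\big)\le2e^{-K/(2\gamma^2)}<2^{-b}.$$

Some outcome therefore satisfies $|H_2-H_1|\le1$ on all of $\{\pm1\}^b$.

The polynomial $f=(H-H_1+H_2)/3$ is odd and satisfies (11) with $\alpha=1/(3\sqrt b)$. The number of its lag patterns is at most $K+1\le(2b+3)e^{2\sqrt b}\le e^{4\sqrt b}$. $\square$
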